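# How Much Perturbation Can Learning Mixtures of Linear Systems Tolerate? A Statistical Query Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Rui and Dahleh learn mixtures of linear systems through a mixed regression model in which every output carries a small, arbitrarily correlated perturbation. We ask how large this perturbation may be when the inputs are Gaussian and the $K$ vectors of Markov parameters in $\mathbb R^d$ have bounded condition number. Let $\chi=K^{-1/2}$ if there is no process noise, and let $\chi$ be the smallest mixture weight otherwise.

We give an algorithm, polynomial in $d$ and the inverse smallest weight, that reaches any constant accuracy under perturbations of size $\chi$ divided by a logarithm. Conversely, for $d^{-1/4}\le\chi\le(\ln d)^{-\omega(1)}$ and trajectories of polylogarithmic length, bounded causal perturbations of size $\chi(\ln d)^{\omega(1)}$ force statistical query algorithms to have superpolynomial complexity. The barrier is computational: an inefficient estimator tolerates perturbations of a small constant size with polynomially many trajectories.

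## 1. Introduction

Mixture models let us pool short records from many sources that share a few underlying dynamics. The sources are rarely exactly linear, so it matters how much model error the pooling can absorb.

Rui and Dahleh (2024) address this in their main technical result, Theorem A.1. They add to each response of a mixture of linear regressions (MLR) a subgaussian perturbation of scale $\sigma_\xi$, which may depend on all covariates and noise. They show that tensor decomposition succeeds when $\sigma_\xi$ is small. For $K$ orthonormal, equally likely components in $\mathbb R^d$ and constant accuracy, their condition requires $\sigma_\xi\lesssim K^{-4}/d$.

In this paper, we determine how far this condition can be relaxed for well-conditioned mixtures. Without process noise, it can be relaxed to about $K^{-1/2}$, whatever the weights. For $(\ln d)^{\omega(1)}\le K\le\sqrt d$, no efficient statistical query (SQ) algorithm can go substantially further, even for noiseless orthonormal mixtures and trajectories of length $K^{o(1)}$. With process noise, the corresponding threshold is the smallest weight $p_{\min}$, already for two components. In both cases, perturbations of a small constant size pose no statistical obstacle.

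Section 2 gives the model. Section 3 describes the hard perturbations and the estimator. Section 4 states and interprets the results. All proofs are in the Appendix.

### 1.1. Related Work

**Mixtures of regressions and systems.** The estimator of Rui and Dahleh builds on Yi et al. (2016) and Zhong et al. (2016). Bakshi et al. (2023) also learn mixtures of linear systems from tensors. For exactly specified MLR with Gaussian covariates and noise, polynomial-time algorithms now exist without any conditioning assumption (Diakonikolas and Kane, 2024; arXiv:2612.50967). Our lower bound shows that an inverse-polynomial misspecification can make even the orthonormal case hard.

**Lower bounds for robust regression.** We use the SQ framework of Kearns (1998) and Feldman et al. (2017), and the moment-matching method of Diakonikolas et al. (2017). The closest lower bounds are for list-decodable regression (Diakonikolas et al., 2021) and contaminated responses (Diakonikolas et al., 2026). From the former we take two ideas: matching moments conditionally on the response, and doing so by duality. Those adversaries change a fraction of the samples arbitrarily. Ours may move each output only slightly, and it acts causally along a trajectory. We know of no earlier computational lower bound for MLR in this perturbation model.

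**Robust estimation.** Huang and Chen (2023) threshold the response to turn MLR approximately into a Gaussian mixture. Our exponential weighting is an exact version of that idea. Our tensor step adapts the spectral clipping and random contraction of Ma et al. (2016) and Schramm and Steurer (2017) to unequal weights and non-orthogonal components.

## 2. Setup

### 2.1. Notation

We write $|v|$ for the Euclidean norm, and $\|M\|$, $\|M\|_F$, $M'$ for the operator norm, Frobenius norm and transpose. For a polynomial $q$ of Gaussian variables, $\|q\|=(\mathbb Eq^2)^{1/2}$. The standard normal density is $\varphi$, and $h_\mu$ are the orthonormal Hermite polynomials. A variable has subgaussian scale $\sigma$ if its tails are at most $2e^{-s^2/2\sigma^2}$. A vector has this scale if all its unit projections do.

### 2.2. Model

Each of $N$ trajectories independently draws a label $k$ with probability $p_k\ge p_{\min}$, where $k\in[K]$ and $K\ge2$. We observe its inputs and the outputs

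$$
\tilde y_t=\sum_{j=1}^t\big\langle g_k(j),\,u_{t-j}+w^{(1)}_{t-j}\big\rangle+w^{(2)}_t+\xi_t,\qquad t\in[T].
$$

Fix $L\le T$, let $d=Lm$ for input dimension $m$, and let $\beta_k\in\mathbb R^d$ stack $g_k(1),\dots,g_k(L)$. The goal is to estimate the $\beta_k$ up to relabeling.

The output at time $L$ of trajectory $i$ is a sample from the perturbed MLR model of Rui and Dahleh (Definition 3.1):

$$
\tilde y_i=y_i+\xi_i,\qquad y_i=\langle x_i,\beta_{k_i}\rangle+\eta_i,\qquad x_i\sim\mathcal N(0,I_d).\tag{2.1}
$$

Here $x_i$ stacks the first $L$ inputs in reverse order. Without process noise, $\eta_i$ is independent of the label. With process noise, its law can depend on the label.

### 2.3. Assumptions

**Distributions.** The inputs are i.i.d. $\mathcal N(0,I_m)$. The process noise $w^{(1)}$ and measurement noise $w^{(2)}$ are centered and have subgaussian scale $\sigma_w$. They are independent of each other, across time and trajectories, and of the inputs and labels. Their laws are unknown and common to all trajectories. The perturbations are centered with subgaussian scale $\sigma_\xi$ and are otherwise arbitrary. A centered perturbation with $|\xi|\le\sigma_\xi$ qualifies.

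**Conditioning.** The $K$ singular values of $B=[\beta_1,\dots,\beta_K]$ lie in $[1/\kappa,1]$. Consequently $|\beta_j-\beta_k|\ge1/\kappa$ for $j\ne k$, and there are dual vectors $\beta_k^*$ with $\langle\beta_k^*,\beta_j\rangle=\mathbf 1\{j=k\}$ and $|\beta^*_k|\le\kappa$. Constants in the upper bounds depend only on $\kappa$ and $\sigma_w$. The estimators know these two bounds, $K$ and $p_{\min}$. We define

$$
\chi=\begin{cases}K^{-1/2}&\text{without process noise,}\\ p_{\min}&\text{with process noise.}\end{cases}
$$

**Statistical queries.** A query is a $[-1,1]$-valued function of one whole trajectory. An oracle of tolerance $\theta$ returns its expectation up to an adversarial error of at most $\theta$. This models access to about $\theta^{-2}$ trajectories.

## 3. Method

### 3.1. Hiding Low-Degree Moments

Let $Z=(z_1,\dots,z_T)$ consist of i.i.d. $\mathcal N(0,I_n)$ vectors. Let $k\in\{0,\dots,n\}$ be an independent label with probabilities $p_k$. If $k\ge1$, put $Y_t=z_{t,k}$. If $k=0$, let the $Y_t$ be independent standard normals. In this construction we set

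$$
\chi=\Big(\sum_{k\ge1}p_k^2\Big)^{1/2},\qquad b=\ln d,\qquad \ell=Tb,\qquad A=4T(b+2).
$$

In the two instances we use, this $\chi$ agrees with Section 2.3.

Conditioning on $Y$ changes the low-degree moments of $Z$ by about $\chi$. The next lemma shows that moving $Y$ by about the same amount removes the change exactly, outside a negligible tail.

**Lemma 3.1.** *Let $d$ exceed a universal constant, and let $r\ge1$ be an integer with $d^{-1/4}\le\chi\le\ell^{-5r}$. Put $\tau=\chi\ell^{4r}/2$. There are outputs $\tilde Y_t$, each a randomized function of $(z_{\le t},\tilde Y_{<t},Y_t)$, with the following properties.*

1. *$|\tilde Y_t-Y_t|\le2\tau$ and $\mathbb E[\tilde Y_t-Y_t]=0$.*
2. *Given $Z$, the vector $\tilde Y$ has a density $f(y\mid Z)\le2(2\tau)^{-T}$.*
3. *On $\{\tilde Y\in[-b,b]^T\}$, we have $\mathbb E[q(Z)\mid\tilde Y]=\mathbb Eq$ for all polynomials $q$ of degree at most $r$.*
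4. *On the same event, $|\mathbb E[q(Z)\mid\tilde Y]|\le4A^j\|q\|$ for all $j\ge1$ and all $q$ of degree at most $j$.*

### 3.2. Estimation by Exponential Tilting

Fix $\lambda\ge1$ and $a\in\mathbb R^d$, and put $s=x/\lambda-a$. For the unperturbed variables in (2.1), completing the square gives

$$
\nu(f):=\mathbb E\big[e^{\lambda(y+\langle a,x\rangle)}f(s)\big]=\sum_k\pi_k\,\mathbb E_{s\sim\mathcal N(\beta_k,I/\lambda^2)}f(s),\qquad \pi_k=p_km_ke^{\lambda^2|\beta_k+a|^2/2}.\tag{3.1}
$$

Here $m_k=\mathbb E[e^{\lambda\eta}\mid k]\in[1,e^{C\lambda^2}]$. Thus $\nu$ is an unnormalized Gaussian mixture with means $\beta_k$, and $\nu(1)\ge1$. We estimate it by

$$
\hat\nu(f)=\frac1N\sum_i\min\big\{e^{\lambda(\tilde y_i+\langle a,x_i\rangle)},M\big\}f(s_i),
$$

where $M$ is a large cap. A small additive perturbation of the output is now a small multiplicative perturbation of the weight.

Let $H_0=1$, $H_1=s$, $H_2=s^{\otimes2}-I/\lambda^2$, and

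$$
H_3=s^{\otimes3}-\lambda^{-2}\sum_j(s\otimes e_j\otimes e_j+e_j\otimes s\otimes e_j+e_j\otimes e_j\otimes s).
$$

Under $\mathcal N(\beta,I/\lambda^2)$ with $|\beta|\le1$, expanding around $\beta$ shows that

$$
\mathbb EH_j=\beta^{\otimes j},\qquad \mathbb E\langle F,H_j\rangle^2\lesssim\|F\|_F^2\quad\text{for every tensor }F.\tag{3.2}
$$

Set $\gamma=1/(128\kappa^5)$, $n_0=\lceil4/\gamma^2\rceil$ and $\rho=1/(10\kappa)$. The parameters $R,\Lambda,M,c_2$ are chosen in Section A.2.

**Algorithm 1.** Repeat Steps 1–4 for $K$ rounds.

1. **Suppress known components.** Let $Q$ project onto the orthogonal complement of the estimates found so far. Take $a=0$. With process noise, take $\lambda=1$ and $G=\mathbb R^d$. Without it, take $\lambda=\Lambda$ and
$$G=\{s:|\langle s,\hat\beta\rangle|\le1/(32\kappa^2)\text{ for every estimate }\hat\beta\}.$$
Let $\hat{\mathcal T}$ be $\hat\nu(H_3\mathbf 1_G)/\hat\nu(\mathbf 1_G)$ with $Q$ applied in all three modes.
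2. **Propose directions.** For each $n\in[K]$, repeatedly apply Lemma A.2 to $\hat{\mathcal T}$ with $\theta=c_2\chi/\sqrt n$ and condition number $2\kappa$. For each output $v$, keep $\pm Qv$ as candidates.
3. **Select a direction.** Using $\lambda=\Lambda$ and $a=Rv$, select the candidate $v$ that maximizes
$$\hat\omega(v)=\frac{\ln\hat\nu(1)-\Lambda^2R^2|v|^2/2}{R\Lambda^2}.$$
4. **Isolate one component.** Keep the tilt of the selected candidate. Let $P$ project onto the top $\min(n_0,d)$ left singular vectors of $\hat\nu(H_2)$, and write $G(z,t)=\{s:|Ps-z|\le t\}$. Choose $z$ to maximize $\hat\nu(\mathbf 1_{G(z,2\rho)})$ over a $\rho$-net of the unit ball in the range of $P$. The new estimate is $\hat\nu(s\mathbf 1_{G(z,4\rho)})/\hat\nu(\mathbf 1_{G(z,4\rho)})$.

Return the matrix $\hat B$ of estimates and $\hat p=\hat B^\dagger N^{-1}\sum_i\tilde y_ix_i$.

## 4. Analysis

Our main result is the lower bound. It holds already for systems with a single nonzero Markov parameter.

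**Theorem 4.1.** *Let $L=1$, let $d=m$ exceed a universal constant, and let $T,r\ge1$ be integers. Consider either of the following settings.*

- *(a) The $K$ components are orthonormal and equally likely, there is no noise, and $\chi=K^{-1/2}$.*
- *(b) There are two components with weights $1-\chi$ and $\chi$, and $\kappa=4$. The process noise is Gaussian with $\sigma_w^2=2$, and there is no measurement noise.*

*Suppose $d^{-1/4}\le\chi\le(T\ln d)^{-5r}$. There is a family of such instances, with centered causal perturbations that are independent across trajectories and satisfy*

$$
|\xi_t|\le\chi\,(T\ln d)^{4r},
$$

*for which the following holds. Let an algorithm make at most $\exp(d^{1/3})$ queries of tolerance $d^{-r/14}$ and output $K$ vectors. Then, for some instance and valid oracle, with probability at least $0.99$:*

- *in (a), no output is within $1/3$ of any component;*
- *in (b), no output is within $1/3$ of the component of weight $\chi$.*

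The proof embeds Lemma 3.1 in exponentially many nearly orthogonal subspaces. The next two results show that the bound is nearly attained and that it is not statistical.

**Theorem 4.2.** *Under Section 2.3, let $\varepsilon,\delta\in(0,1)$ and $D=d/(p_{\min}\varepsilon\delta)$. Suppose*

$$
\sigma_\xi\le\frac{c\min\{\varepsilon,\chi\}}{\ln D}.
$$

*Algorithm 1 uses $N=\lceil D^C\rceil$ trajectories and $D^{O(1)}$ arithmetic operations and singular value decompositions. With probability at least $1-\delta$, after relabeling, $\max_k|\hat\beta_k-\beta_k|\le\varepsilon$ and $|\hat p-p|\le\varepsilon$.*

**Proposition 4.3.** *Under Section 2.3, let $\varepsilon,\delta\in(0,1)$. Suppose $\sigma_\xi\le c\varepsilon$ and $N\ge d\,(p_{\min}\delta)^{-C/\varepsilon^2}$. Then there is an estimator, not necessarily efficient, that with probability at least $1-\delta$ recovers every $\beta_k$ within $\varepsilon$ after relabeling.*

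**Interpretation of results.** Fix the accuracy and confidence. Let $T$ be polylogarithmic in $d$, and let $d^{-1/4}\le\chi\le(\ln d)^{-\omega(1)}$. The relevant perturbation sizes are then as follows.

| | Setting (a) | Setting (b) |
|---|---|---|
| Required by Rui and Dahleh, at most | $K^{-4}/d$ | $p_{\min}^5/d$ |
| Tolerated in polynomial time | $cK^{-1/2}/\ln d$ | $cp_{\min}/\ln d$ |
| Superpolynomially hard for SQ | $K^{-1/2}(\ln d)^{\omega(1)}$ | $p_{\min}(\ln d)^{\omega(1)}$ |
| Tolerated with polynomially many trajectories | $c$ | $c$ |

For the first row, let $M_j=\sum_kp_k\beta_k^{\otimes j}$, and let $\sigma_K$ be the $K$-th singular value of $M_2$. Their Theorem A.1 gives error $\varepsilon\sigma_K^{1/2}p_{\min}^{-3/2}$, and its hypotheses imply $\sigma_\xi\lesssim\varepsilon p_{\min}\sigma_K^3/(d\|M_3\|)$. By setting (b), a linear factor of $p_{\min}$ in such a condition is unavoidable for efficient SQ algorithms, up to subpolynomial terms. By Theorem 4.2, the weights need only enter through a logarithm when there is no process noise.

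As an example, take $K=\lfloor\sqrt d\rfloor$ and $\sigma_\xi=K^{-0.49}$ in setting (a). We may use $r=\lfloor\ln K/(400\ln(T\ln d))\rfloor$. For polylogarithmic $T$, an SQ algorithm needs tolerance $d^{-\Omega(\ln d/\ln\ln d)}$ or more than $\exp(d^{1/3})$ queries, although $d\cdot\mathrm{poly}(K)$ trajectories suffice statistically. The bound stays superpolynomial for all $T=K^{o(1)}$.

The lower bound is for SQ algorithms and worst-case perturbations. It does not apply to the particular truncation tail that arises when Rui and Dahleh reduce exactly linear systems to MLR. Our upper bounds need bounded $\kappa$, which theirs do not, and the exponent in Theorem 4.2 is large. We leave $T=K^{\Omega(1)}$ open.

## A. Appendix

### A.1. Proof of Theorem 4.1

The hypotheses give $\ell\le d^{1/20}$, $r\le b/20$ and $A\le5\ell$. Put $n=K$ in (a) and $n=1$ in (b), so that $n\le\sqrt d$.

**The family.** Let $V,W$ be independent, uniformly random $d\times n$ matrices with orthonormal columns in $e_1^\perp$. For fixed unit vectors $v,w$, spherical concentration gives

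$$
\mathbb P\big(|\langle Vv,Ww\rangle|>4d^{-1/4}\big)\le2e^{-7\sqrt d}.
$$

Take a union bound over two $1/4$-nets of size $9^n$, and then over pairs of matrices. This yields a set $\mathcal V$ of $\lfloor e^{\sqrt d}\rfloor$ such matrices with $\|V'W\|\le8d^{-1/4}$ for distinct $V,W\in\mathcal V$.

For $V\in\mathcal V$, set $z_t=V'u_{t-1}$.

In (a), the components are the columns of $V$. The output is then the variable $Y_t$ of Section 3.1 with $p_0=0$ and $p_k=1/K$. We report $\tilde Y_t$.

In (b), write $V=v$. The common component is $e_1/2$ and the rare one is $(e_1+v)/2$. The singular values of $B$ are $(\sqrt5\pm1)/4\in[1/4,1]$. Let $w^{(1)}_t=\zeta_t(e_1-v)$ with independent standard normal $\zeta_t$. The unperturbed output is $(\langle e_1,u_{t-1}\rangle+Y_t)/2$, where $Y_t=\zeta_{t-1}$ for the common component and $Y_t=z_t$ for the rare one. This is Section 3.1 with $p_1=\chi$. We report $(\langle e_1,u_{t-1}\rangle+\tilde Y_t)/2$.

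In both cases a trajectory is equivalent, through a bijection that does not depend on $V$, to the pair $(u,\tilde Y)$. Call its law $P_V$. Let $f_0(y)=\mathbb Ef(y\mid Z)$, and let $P_0$ be the law under which $u$ is Gaussian and $\tilde Y\sim f_0$ is independent of $u$.

**Correlations.** Define

$$
G_V(u,y)=\Big(\frac{f(y\mid V'u)}{f_0(y)}-1\Big)\mathbf 1\{y\in[-b,b]^T\}.
$$

Inner products below are in $L^2(P_0)$. By Lemma 3.1(2),

$$
\langle G_V,G_V\rangle\le\int_{[-b,b]^T}\frac{\mathbb Ef(y\mid Z)^2}{f_0(y)}\,dy\le2(b/\tau)^T\le d^T.
$$

Expand $G_V(\cdot,y)$ in Hermite polynomials of $V'u$. By parts 3 and 4 of the lemma, its components of degree at most $r$ vanish, and its degree-$j$ component has norm at most $4A^j$.

Hermite components $q,\tilde q$ of different degrees are uncorrelated. If both have degree $j$, then $|\mathbb E\,q(V'u)\tilde q(W'u)|\le\|V'W\|^j\|q\|\|\tilde q\|$, because the cross-covariance $I_T\otimes V'W$ acts on them by its $j$-th tensor power.

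For large $d$ we have $8A^2d^{-1/4}\le d^{-1/7}$. With $\theta=d^{-r/14}$, it follows that

$$
|\langle G_V,G_W\rangle|\le16\sum_{j>r}d^{-j/7}\le\theta^2/8\qquad(V\ne W).
$$

**One query excludes few instances.** For a query $\psi$,

$$
|P_V\psi-P_0\psi-\langle\psi,G_V\rangle|\le2\,\mathbb P(\tilde Y\notin[-b,b]^T)\le4Te^{-(b-1)^2/2}\le\theta/2.
$$

Suppose $J$ matrices $V$ satisfy $|P_V\psi-P_0\psi|>\theta$. Summing their $G_V$ with suitable signs and applying Cauchy–Schwarz gives

$$
(J\theta/2)^2\le Jd^T+J^2\theta^2/8.
$$

Hence $J\le8d^T/\theta^2\le\exp(d^{1/3})$.

**Conclusion.** Let the oracle answer $P_0\psi$ whenever this is valid, and answer truthfully otherwise. Fix the algorithm's random bits and consider its run with all answers from $P_0$. The actual run differs from this one for at most $\exp(2d^{1/3})$ matrices $V$.

Target vectors from different instances are more than $2/3$ apart. So the $K$ outputs of the $P_0$ run succeed for at most $K$ instances. The success probability, averaged over $\mathcal V$, is at most $(\exp(2d^{1/3})+K)/|\mathcal V|\le0.01$. ∎

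### A.2. Proof of Theorem 4.2

Put $\alpha=c_1\min\{\varepsilon,\chi\}$ and $\Lambda^2=C_\Lambda\ln D$. We choose the constants in this order: $R$ and $C_\Lambda$ large, $c_2$ small, $c_1$ small, the exponents of $M$ and $N$ large, and $c$ small. By decreasing $\delta$ by a constant factor, we may assume that $D$ is large and $\alpha\ge D^{-2}$. We work on the event of Lemma A.1.

We show by induction that each round finds a new component within $C_1\alpha$, where $C_1$ does not depend on $c_1$ or on the round. Let $S$ index the components already found.

Since $\chi\le K^{-1/2}$, replacing the columns of $B$ in $S$ by their estimates changes $B$ by at most $C_1\alpha\sqrt K\le1/(2\kappa)$ in operator norm. Hence the matrix $[Q\beta_k]_{k\notin S}$ has singular values in $[1/(2\kappa),1]$. Also $|Q\beta_j|\le C_1\alpha$ for $j\in S$.

**Step 1.** Let $\pi_k(G)$ be the mass that component $k$ of $\nu$ gives to $G$, and let $w_k=\pi_k(G)/\nu(\mathbf 1_G)$. We claim that $\nu(\mathbf 1_G)\ge1$ and that, for some $n\in[K]$,

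$$
\#\{k\notin S:w_k\ge c_2\chi/\sqrt n\}\ge n.\tag{A.1}
$$

With process noise, $\lambda=1$, and (3.1) gives $w_k\gtrsim p_{\min}$. So $n=1$ works.

Without process noise, all $m_k$ equal a common value $\bar m\ge1$, and $\pi_k(G)=p_k\bar m\,\mathbb E[e^{\Lambda\langle x,\beta_k\rangle}\mathbf 1_G(x/\Lambda)]$. For $j\in S$, we have $\Lambda\langle x,\hat\beta_j\rangle\le\Lambda^2/(32\kappa^2)$ on $G$. Therefore

$$
\pi_j(G)\le p_j\bar m\,e^{\Lambda^2/(32\kappa^2)+\Lambda^2(C_1\alpha)^2/2}\le p_j\bar m\,e^{\Lambda^2/(16\kappa^2)}.
$$

The event $\{x/\Lambda\in G\}$ is symmetric and independent of $Qx$. By a union bound, it has probability at least $1/2$. Jensen's inequality then gives, for $k\notin S$,

$$
\pi_k(G)\ge\tfrac12p_k\bar m\,e^{\Lambda^2|Q\beta_k|^2/2}\ge\tfrac12p_k\bar m\,e^{\Lambda^2/(8\kappa^2)}.
$$

For large $C_\Lambda$, these bounds give $\nu(\mathbf 1_G)\ge1$ and $\sum_{k\notin S}w_k\ge1/2$. If the $n$-th largest of these weights were below $1/(4\sqrt{nK})$ for every $n$, their sum would be below $1/2$. This proves (A.1).

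Under each Gaussian component, $Qs$ is independent of $\mathbf 1_G$. So (3.2) holds conditionally on $G$ for tensors $F$ supported on the range of $Q$. Lemma A.1 now yields

$$
\Big\|\hat{\mathcal T}-\sum_{k\notin S}w_k(Q\beta_k)^{\otimes3}\Big\|_F\lesssim\alpha\le c_1\chi.
$$

The components in $S$ contribute only $O((C_1\alpha)^3)$ to this error.

**Step 2.** Write $\omega(v)=\max_k\langle v,\beta_k\rangle$. For small $c_1$, the last display and (A.1) verify the hypotheses of Lemma A.2. After $d^{O(1)}\ln(4K/\delta)$ repetitions for each $n$, some candidate has $\omega(v)\ge\gamma$, except with probability $\delta/(4K)$. All candidates have norm at most one and lie in the range of $Q$.

**Step 3.** With $\lambda=\Lambda$ and $a=Rv$, equation (3.1) gives

$$
\ln\pi_k=\Lambda^2\big(R^2|v|^2/2+R\langle v,\beta_k\rangle+O(1)\big),\tag{A.2}
$$

where the $O(1)$ term is independent of $R$. Together with Lemma A.1, this gives $|\hat\omega(v)-\omega(v)|\le C/R\le\gamma/8$. The selected candidate therefore has $\omega(v)\ge3\gamma/4$.

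**Step 4.** Now put $w_k=\pi_k/\nu(1)$ and $J=\{k:\langle v,\beta_k\rangle\ge\gamma/2\}$. We have $|J|\le n_0$ because $\|B\|\le1$. We have $J\cap S=\emptyset$ because $|\langle v,\beta_j\rangle|\le C_1\alpha$ for $j\in S$. By (A.2), the weights outside $J$ sum to at most $\alpha^2$ when $R$ is large.

By Lemma A.1, $\hat\nu(H_2)/\hat\nu(1)$ is within $O(\alpha)$ of $M_J=\sum_{j\in J}w_j\beta_j\beta_j'$, which has rank at most $n_0$. Hence $\|(I-P)M_J\|\lesssim\alpha$. Applying this matrix to $\beta_j^*$ gives

$$
w_j|(I-P)\beta_j|\lesssim\alpha\qquad(j\in J).\tag{A.3}
$$

Since $P$ has constant rank, $|P(s-\beta_j)|>\rho$ has probability at most $\alpha^2$ under component $j$ when $C_\Lambda$ is large.

Some component in $J$ has weight at least $1/(2n_0)$, and some net point is within $\rho$ of its projection. So the selected ball $G(z,2\rho)$ has normalized $\nu$-mass at least $1/(3n_0)$. Components outside $J$, or with $|P\beta_j-z|>3\rho$, contribute at most $2\alpha^2$ to this mass. Thus some $k\in J$ satisfies

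$$
|P\beta_k-z|\le3\rho,\qquad w_k\ge1/(4n_0^2).
$$

By (A.3), $|(I-P)\beta_k|\le\rho$.

Let $G=G(z,4\rho)$. Component $k$ leaves $G$ with probability at most $\alpha^2$. Any other $j\in J$ falls into one of two cases.

- If $|P\beta_j-z|>5\rho$, component $j$ enters $G$ with probability at most $\alpha^2$.
- Otherwise $|P(\beta_j-\beta_k)|\le8\rho$. Since $|\beta_j-\beta_k|\ge10\rho$, we get $|(I-P)\beta_j|\ge\rho$, and (A.3) gives $w_j\lesssim\alpha$.

Applying Cauchy–Schwarz on the events of probability at most $\alpha^2$, we obtain

$$
\frac{\nu(\mathbf 1_G)}{\nu(1)}=w_k+O(\alpha),\qquad \Big|\frac{\nu(s\mathbf 1_G)}{\nu(1)}-w_k\beta_k\Big|\lesssim\alpha.
$$

By Lemma A.1, the new estimate is within $C_1\alpha$ of $\beta_k$, and $k\notin S$. The constant $C_1$ does not depend on the earlier errors. This completes the induction.

**Weights.** We have $\mathbb E[yx]=Bp$. Except with probability $\delta/4$, the mean of $y_ix_i$ is within $\alpha$ of $Bp$ and $\|N^{-1}\sum_ix_ix_i'\|\le4$. The latter gives $|N^{-1}\sum_i\xi_ix_i|\le2\max_i|\xi_i|\le\alpha$. Finally, $|\hat Bp-Bp|\le C_1\alpha$ and $\|\hat B^\dagger\|\le2\kappa$. Hence $|\hat p-p|\lesssim\alpha$, and a small $c_1$ finishes the proof. ∎

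### A.3. Proof of Proposition 4.3

Let $\varepsilon_0=\varepsilon/(80\kappa^2)$, $t=C\varepsilon_0^{-1}\sqrt{\ln(1/(p_{\min}\delta))}$ and $\Delta=\varepsilon_0t$. For a unit vector $v$, the slab $\{t\le\langle x,v\rangle\le t+1\}$ has probability $a\ge e^{-t^2}$. Given the slab and the label $k$, we have $|y-t\langle v,\beta_k\rangle|\le\Delta$ except with probability $p_{\min}/8$. With $\omega$ as in Section A.2,

$$
\mathbb P(\text{slab},\ y\ge t\omega(v)-\Delta)\ge\tfrac78ap_{\min},\qquad \mathbb P(\text{slab},\ y>t\omega(v)+\Delta)\le\tfrac18ap_{\min}.
$$

These sets are intersections of three halfspaces, so they form a class of VC dimension $O(d)$. The assumed $N$ exceeds $C(d+\ln(4/\delta))/(ap_{\min})^2$. So, except with probability $\delta/2$, all their empirical frequencies are accurate to $ap_{\min}/8$.

If $\sigma_\xi\le\varepsilon_0/2$, the fraction of indices with $|\xi_i|>\Delta$ has mean at most $2e^{-2t^2}$. By Markov's inequality, it is at most $ap_{\min}/8$ except with probability $\delta/2$.

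Let $\bar\omega(v)$ be the $\lceil Nap_{\min}/2\rceil$-th largest value of $\tilde y_i/t$ in the slab. The preceding bounds give $|\bar\omega(v)-\omega(v)|\le2\varepsilon_0$ for all unit $v$. Output any $K$ vectors $\hat\beta_j$ whose support function is within $2\varepsilon_0$ of $\bar\omega$ on the sphere. The true components are one such choice. The two convex hulls are then within Hausdorff distance $\varepsilon_1=4\varepsilon_0$.

Fix $k$. Some $\hat\beta_j$ satisfies $\langle\beta_k^*,\hat\beta_j\rangle\ge1-\kappa\varepsilon_1$. Its nearest point in the true hull has $k$-th barycentric coordinate at least $1-2\kappa\varepsilon_1$. Hence $|\hat\beta_j-\beta_k|\le(1+4\kappa)\varepsilon_1\le\varepsilon/(4\kappa)$. By separation, different $k$ give different $j$. ∎

### A.4. Proof of Lemma 3.1

For large $d$, the hypotheses give $A\le5\ell$, $4r\le A$, $\chi A^{4r}\le1$ and $\tau\le1/(2b)$.

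**Conditional moments before perturbation.** The identity $\sqrt{j!}\,h_j(y)=\mathbb E(y+\mathrm i\zeta)^j$, with $\zeta$ standard normal, gives $h_j(y)^2\le(2e(1+y^2))^j$. There are at most $(2t)^j$ multi-indices of degree at most $j$ in $t$ variables. Thus, for $y\in\mathbb R^t$ and $j\ge1$,

$$
\sum_{|\mu|\le j}h_\mu(y)^2\le\big(4t(1+\|y\|_\infty)\big)^{2j}.\tag{A.4}
$$

The vector $Y$ is standard Gaussian under every label, so it is independent of $k$. Write $\mathbb E_y$ for expectation given $Y_{\le t}=y$. Given also $k\ge1$, the coordinates $z_{1,k},\dots,z_{t,k}$ equal $y$, and the others remain standard Gaussian.

Let $\|y\|_\infty\le b+1$, and let $q(z_{\le t})$ have degree at most $j$. Then

$$
|\mathbb E_yq-\mathbb Eq|\le\chi A^j\|q\|,\qquad \mathbb E_y\big[|q|\bigm|k\big]\le A^j\|q\|.\tag{A.5}
$$

For the first bound, $\mathbb E_y[q\mid k]-\mathbb Eq$ involves only the nonconstant Hermite coefficients of $q$ supported on the coordinates indexed by $k$. These sets of coefficients are disjoint for different $k$. Apply Cauchy–Schwarz with (A.4), and then again over $k$. For the second bound, expand $q$ in Hermite polynomials of those coordinates, with coefficients depending on the other coordinates, and apply Cauchy–Schwarz with (A.4).

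Now let $\deg q\le r$ and $\|q\|=1$. Gaussian hypercontractivity, $\|q\|_{L^p}\le(p-1)^{r/2}$ for $p\ge2$, gives $\|q^2\|\le3^r$ and $\|q^4\|\le7^{2r}$. By (A.5), $\mathbb E_yq^2\ge1/2$ and $\mathbb E_yq^4\le2\cdot7^{2r}$. Hölder's inequality gives

$$
\mathbb E_y|q|\ge\frac{(\mathbb E_yq^2)^{3/2}}{(\mathbb E_yq^4)^{1/2}}\ge\frac{\|q\|}{4\cdot7^r}.\tag{A.6}
$$

**Form of the perturbation.** Let $U_t$ be independent and uniform on $[-1,1]$, and set

$$
\tilde Y_t=Y_t+\tau U_t+\tau S_t.
$$

Here $S_t\in\{\pm1\}$ has conditional mean $a_t(z_{\le t},\tilde Y_{<t},Y_t+\tau U_t)$ given $(k,Z,Y,U,S_{<t})$. We will choose $|a_t|\le1/(2T)$.

Call the law with all $a_t=0$ the reference law. The actual law has density $\prod_t(1+a_tS_t)\in[1/2,2]$ with respect to it. So conditional expectations of nonnegative variables under the two laws agree within a factor of $4$.

Under the reference law, $(U,S)$ is independent of $(k,Z,Y)$. There, conditioning on perturbed outputs in $[-b,b]$ produces an average of the laws $\mathbb E_y$ with $\|y\|_\infty\le b+1$. Consequently, (A.6) and the second bound in (A.5) transfer to the actual law with a loss of $4$. This proves part 4.

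Under the reference law, $\tilde Y$ is uniform on a cube of side $2\tau$ given $(Z,Y,S)$. Both laws give $Z$ the same distribution, so part 2 follows.

It remains to choose $a_t$ so that parts 1 and 3 hold.

**The inductive step.** Suppose part 3 holds for $(z_{<t},\tilde Y_{<t})$. Condition on $\tilde Y_{<t}=w\in[-b,b]^{t-1}$, and let $q(z_{\le t})$ have degree at most $r$. Each of $z_t$ and $Y_t$ is standard Gaussian and independent of $(k,z_{<t},\tilde Y_{<t})$. In particular, $\mathbb E[q\mid w]=\mathbb Eq$.

Expand $q$ in Hermite polynomials of $z_t$. Let $q_{k,j}(z_{<t})$ be the coefficient of $h_j(z_{t,k})$, and put $q_{0,j}=0$. Then

$$
\Delta(y):=\mathbb E[q\mid w,Y_t=y]-\mathbb E[q\mid w]=\mathbb E\Big[\sum_{j=1}^rh_j(y)\,q_{k,j}(z_{<t})\Bigm|w\Big].
$$

We have $\sum_{k\ge1}\sum_{j\ge1}\|q_{k,j}\|^2\le\|q\|^2$. By (A.4), the transferred form of (A.5), and Cauchy–Schwarz over $k$,

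$$
|\Delta(y)|\le4\chi A^r(4+4|y|)^r\|q\|\qquad(y\in\mathbb R).
$$

Define

$$
\Gamma_q(y)=\operatorname{Cov}\big(q,\mathbf 1\{Y_t\le y\}\bigm|w\big)=\int_{-\infty}^y\Delta\varphi=-\int_y^\infty\Delta\varphi.
$$

For $|y|\le b+1$, use the integral that avoids the origin. Since $4r\le A$,

$$
|\Gamma_q(y)|\le4\chi A^r\|q\|\,\varphi(y)\int_0^\infty(A+4u)^re^{-u^2/2}\,du\le20\chi A^{2r}\varphi(y)\|q\|.
$$

Now let $|y|\le b+\tau$. The density $\varphi$ varies by at most a constant factor on $[y-\tau,y+\tau]$. So the transferred form of (A.6) gives

$$
\mathbb E\big[|q|\mathbf 1\{|Y_t-y|\le\tau\}\bigm|w\big]\ge c\,\tau\,7^{-r}\varphi(y)\|q\|.
$$

For large $d$, $\tau=\chi\ell^{4r}/2$ exceeds $CT\chi(7A^2)^r$. Combining the last two displays,

$$
|\Gamma_q(y-\tau)+\Gamma_q(y+\tau)|\le\frac1{2T}\,\mathbb E\big[|q|\mathbf 1\{|Y_t-y|\le\tau\}\bigm|w\big].\tag{A.7}
$$

**Choosing the bias by duality.** Let $\Omega=\{(w,y):\|w\|_\infty\le b,\ |y|\le b+\tau\}$. Consider the $L^1$ space of the triple $(z_{\le t},\tilde Y_{<t},Y_t+\tau U_t)$. Take the subspace of functions $\Psi(z,w,y)$ that are polynomials of degree at most $r$ in $z$, with bounded measurable coefficients supported on $\Omega$. On this subspace define

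$$
\Psi\longmapsto\frac1{2\tau}\,\mathbb E_w\int\big[\Gamma_{\Psi(\cdot,w,y)}(y-\tau)+\Gamma_{\Psi(\cdot,w,y)}(y+\tau)\big]\,dy,
$$

where $w$ has the law of $\tilde Y_{<t}$. By (A.7), this linear functional has norm at most $1/(2T)$. By the Hahn–Banach theorem, it is represented by a function $a_t$ with $|a_t|\le1/(2T)$. We may take $a_t=0$ outside $\Omega$.

Varying the coefficients of $\Psi$ shows that, for almost every $(w,y)\in\Omega$ and all $q$ of degree at most $r$,

$$
\mathbb E\big[q\,a_t(z_{\le t},w,y)\,\mathbf 1\{|Y_t-y|\le\tau\}\bigm|w\big]=\Gamma_q(y-\tau)+\Gamma_q(y+\tau).\tag{A.8}
$$

Taking $q=1$ gives $\mathbb ES_t=0$, which proves part 1.

Finally, let $\mathbb Eq=0$ and $|y|\le b$. The event $\tilde Y_t=y$ arises from a step up from $y-\tau$ or a step down from $y+\tau$. By (A.8), the signed measure $\mathbb E[q\mathbf 1\{\tilde Y_t\in dy\}\mid w]$ has density $1/(4\tau)$ times

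$$
\big[\Gamma_q(y+2\tau)-\Gamma_q(y-2\tau)\big]+\big[\Gamma_q(y-2\tau)+\Gamma_q(y)\big]-\big[\Gamma_q(y)+\Gamma_q(y+2\tau)\big]=0.
$$

This completes the induction and proves part 3. ∎

### A.5. Lemmas for Algorithm 1

Let $\mathcal G$ be the class of intersections of at most $K$ sets, each defined by a quadratic inequality. It contains every set used by Algorithm 1. The first lemma is uniform over $\mathcal G$ and over the tilt, so it allows both adaptive perturbations and reuse of the data.

**Lemma A.1.** *With the parameters of Section A.2, the following holds with probability at least $1-\delta/2$. We have $\Lambda\max_i|\xi_i|\le\alpha/2$. Moreover, for all $\lambda\in\{1,\Lambda\}$, $|a|\le R$, $G\in\mathcal G$, and $q=\langle F,H_j\rangle$ with $j\le3$ and $\|F\|_F\le1$,*

$$
|\hat\nu(q\mathbf 1_G)-\nu(q\mathbf 1_G)|\le\alpha\,\nu\big((1+q^2)\mathbf 1_G\big)+\alpha.
$$

*Proof.* Except with probability $\delta/4$, a union bound gives

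$$
\Lambda\max_i|\xi_i|\le\Lambda\sigma_\xi\sqrt{2\ln(8N/\delta)}\le C\sigma_\xi\ln D\le\alpha/2.
$$

Let $\nu^\circ$ be $\hat\nu$ computed from the unperturbed $y_i$. Each weight of $\hat\nu$ is within a factor $1\pm\alpha$ of the corresponding weight of $\nu^\circ$. Hence

$$
|\hat\nu(q\mathbf 1_G)-\nu^\circ(q\mathbf 1_G)|\le\alpha\,\nu^\circ\big((1+q^2)\mathbf 1_G\big).
$$

It now suffices to show that $|\nu^\circ(f\mathbf 1_G)-\nu(f\mathbf 1_G)|\le\alpha/2$ uniformly, for $f=q$ and $f=1+q^2$.

These are polynomials in $x$ of degree at most six, with coefficients of total size $D^{O(1)}$. So it suffices to estimate each monomial $x^\mu$ to a sufficiently small inverse power of $D$.

The cap changes the expectation by at most $\mathbb E[e^{2\lambda(y+\langle a,x\rangle)}|x^\mu|]/M\le D^{O(1)}/M$. This is small enough when $M$ is a large power of $D$.

The capped weight equals $\int_0^M\mathbf 1\{\lambda(y+\langle a,x\rangle)>\ln t\}\,dt$. Intersections $E$ of these halfspaces with members of $\mathcal G$ form a class of VC dimension $O(Kd^2\ln 2K)=O(D^4)$. Symmetrization and Sauer's lemma give

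$$
\mathbb E\sup_E\Big|\frac1N\sum_ix_i^\mu\mathbf 1_E(x_i,y_i)-\mathbb E[x^\mu\mathbf 1_E]\Big|\lesssim D^2\sqrt{\ln N/N}.
$$

Sum over the monomials and apply Markov's inequality, with $N$ a large enough power of $D$. ∎

**Lemma A.2.** *Let $U=[u_1,\dots,u_J]$ have singular values in $[1/\kappa,1]$, and let $\mathcal S=\sum_kw_ku_k^{\otimes3}$ with $w_k>0$. Suppose at least $n\ge1$ weights are at least $\theta$, and*

$$
\|\hat{\mathcal T}-\mathcal S\|_F\le\frac{\theta\sqrt n}{32\kappa^6}.
$$

*Given $\hat{\mathcal T}$, $\theta$ and $\kappa$, a polynomial-time procedure returns, with probability at least $d^{-C(\kappa)}$, a unit vector $v$ with $\max_k|\langle v,u_k\rangle|\ge1/(4\kappa^5)$.*

*Proof.* To clip a mode at level $t$, replace each singular value $\sigma$ of that unfolding by $\min(\sigma,t)$. This is a projection onto a convex set, so it is nonexpansive in Frobenius norm. It also multiplies that mode by a contraction, so it does not increase the norms of the other unfoldings.

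Clip $\hat{\mathcal T}$ in mode 1 at $\theta$, and then in modes 2 and 3 at $\kappa^2\theta$. Call the result $\mathcal T$. Write $\mathcal T(g)$ for the matrix obtained by contracting mode 1 with $g$. Draw $g\sim\mathcal N(0,I_d)$ and return a top left singular vector $v$ of $\mathcal T(g)$.

*The clipped signal.* The matrix $H=[u_k\otimes u_k]_k$ has singular values in $[\kappa^{-2},1]$, since its Gram matrix is a principal submatrix of $U'U\otimes U'U$. The first unfolding of $\mathcal S$ is $U\operatorname{diag}(w)H'$. Clipping it at $\theta$ gives

$$
\mathcal S_1=\sum_kf_k\otimes u_k\otimes u_k,\qquad F=[f_k]_k,\qquad\|F\|\le\kappa^2\theta.
$$

The other two unfoldings of $\mathcal S_1$ have norm at most $\|F\|\|U\|^2\le\kappa^2\theta$, so the later clippings leave $\mathcal S_1$ fixed. Thus $\mathcal E=\mathcal T-\mathcal S_1$ satisfies $\|\mathcal E\|_F\le\theta\sqrt n/(32\kappa^6)$.

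*Heavy components survive.* We claim that $|f_k|\ge\theta/(2\kappa)$ whenever $w_k\ge\theta$. Let $\sum_i\sigma_il_ir_i'$ be the singular value decomposition of the first unfolding of $\mathcal S$. Put $X=H(H'H)^{-1}e_k$ and $X_0=u_k\otimes u_k$. Then

$$
\langle X,X_0\rangle=1,\qquad|f_k|^2=\sum_i\min(\sigma_i,\theta)^2\langle r_i,X\rangle^2.
$$

Let $u_k^*$ be the dual vector of $u_k$, so that $|u_k^*|\le\kappa$. Contracting mode 1 of $\mathcal S$ with $u_k^*$ gives $w_kX_0$. So $X_0$ lies in the span of the $r_i$, with $\langle r_i,X_0\rangle=\sigma_i\langle l_i,u_k^*\rangle/w_k$. By Cauchy–Schwarz,

$$
1\le|f_k|^2\sum_i\langle r_i,X_0\rangle^2(\sigma_i^{-2}+\theta^{-2})\le|f_k|^2\big(\kappa^2/w_k^2+\theta^{-2}\big).
$$

This proves the claim.

*Random contraction.* Put $\mu=\theta/(16\kappa^3)$. We have $\sum_k\|\mathcal E(f_k)\|_F^2\le\|F\|^2\|\mathcal E\|_F^2$. So for some $k$ with $w_k\ge\theta$, the unit vector $e=f_k/|f_k|$ satisfies $\|\mathcal E(e)\|\le\mu$. On the other hand,

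$$
\|\mathcal S_1(e)\|=\|U\operatorname{diag}(F'e)U'\|\ge\kappa^{-2}|f_k|\ge8\mu.
$$

For $d\times d$ matrices $A_i$, the Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) states that

$$
\mathbb E\Big\|\sum_ig_iA_i\Big\|\le\sqrt{2\ln 2d}\;\max\Big\{\Big\|\sum_iA_iA_i'\Big\|,\Big\|\sum_iA_i'A_i\Big\|\Big\}^{1/2}.
$$

Write $g=\zeta e+g_\perp$ with $g_\perp\perp e$. By Jensen's inequality and the clipping of modes 2 and 3,

$$
\mathbb E\|\mathcal T(g_\perp)\|\le\mathbb E\|\mathcal T(g)\|\le\kappa^2\theta\sqrt{2\ln 2d}.
$$

With probability at least $1/2$, the norm $\|\mathcal T(g_\perp)\|$ is at most twice this bound. Independently, $\zeta\ge32\kappa^5\sqrt{2\ln 2d}$ with probability at least $d^{-C(\kappa)}$. On both events, $\|\mathcal T(g)/\zeta-\mathcal S_1(e)\|\le2\mu$.

The top singular pair $(v,\tilde v)$ of $\mathcal T(g)$ then satisfies

$$
4\mu\le v'\mathcal S_1(e)\tilde v=\sum_j\langle f_j,e\rangle\langle u_j,v\rangle\langle u_j,\tilde v\rangle\le\kappa^2\theta\max_j|\langle u_j,v\rangle|.
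$$

Dividing by $\kappa^2\theta$ proves the lemma. ∎
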